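# Does Vanishing Smoothing Find Local Minimizers over the Stiefel Manifold?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing gradient tracking handles private non-smooth regularizers on the Stiefel manifold by replacing each with its Moreau envelope. Its guarantees stop at stationarity. We ask whether the iterates reach a local minimizer when the smoothing parameter vanishes, for instance as $\sigma_k=k^{-1/3}$. For semialgebraic problems with a generic linear term, every run converges at the rate $O(\sigma_k)$, and the limit is a strict local minimizer for almost every common feasible initial point. Neither noise in the iterations nor a transversality condition is needed. Generic data, however, cannot replace the linear term. We construct an open set of data for $\ell_1$-regularized sparse PCA on which the method converges, from an open set of initial points, to a point that is not a local minimizer.

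## I. INTRODUCTION

Consider $d$ agents on a connected network who jointly solve

$$\min_{X\in\mathcal S}\ \Phi_0(X):=\frac1d\sum_{i=1}^d\big(f_i(X)+g_i(X)-\langle V_i,X\rangle\big),\tag{1}$$

where $\mathcal S=\{X\in\mathbb R^{n\times p}:X^\top X=I\}$ and $n\ge2$. Only agent $i$ knows $f_i$, $g_i$ and $V_i$. We call $V=\frac1d\sum_iV_i$ the *tilt*.

**Assumption 1.** Each $f_i$ is semialgebraic with a locally Lipschitz gradient. Each $g_i$ is semialgebraic, convex and Lipschitz. Each $V_i$ has norm at most one.

Wang and Liu [1] introduced the algorithm THANOS for such problems and analyzed approximate stationarity for a fixed smoothing parameter. Their sparse PCA experiments favor the schedule $\sigma_k=k^{-1/3}$, which they do not analyze. The sum of the local envelopes is not the envelope of the constrained objective, so it need not have the same local minimizers. This raises our question.

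*When the smoothing vanishes, does the method reach a local minimizer of (1), or can the envelopes turn a saddle into a trap?*

### A. Related Works

Variable smoothing has first-order complexity and subsequential guarantees in Euclidean space [2] and on manifolds [3], [4]. Xu, Li and Pong [5] prove convergence of the whole sequence under the Kurdyka–Łojasiewicz property, for decay exponents in $(2/3,1)$. Tao [6], [7] gives convergence theorems and counterexamples for related splitting schemes. These works concern convergence and stationarity rather than local optimality.

For smooth objectives, random initialization avoids strict saddles [8], also with vanishing stepsizes [9]. The result for gradient tracking in [10] randomizes the agents' states separately. THANOS starts all agents at one feasible point, and such states form a null set.

The closest positive result is that of Davis and Drusvyatskiy [11], building on [12]. They show that centralized proximal methods converge only to local minimizers of generically tilted semialgebraic problems. Subgradient methods do so when noise is injected at every step [13], [14]. We borrow the generic tilt and the use of an envelope of the whole objective from [11], [12]. The stable manifold argument of [11] does not apply here, because our iteration map changes with $k$ and is not differentiable. Moreover, the kinks of the regularizers need not meet $\mathcal S$ transversally; see [15] for this geometry.

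The closest negative result we know is the example of Gould and Toint [16], where minimizers of barrier functions approach a non-minimizer.

### B. Contributions

1. For all tilts outside a lower-dimensional set, THANOS with $\sigma_k=k^{-\alpha}$, $0<\alpha<2/3$, converges at the rate $O(k^{-\alpha})$. The initial points whose limit is not a strict local minimizer have Hausdorff codimension at least one in $\mathcal S$ (Theorem 7). It suffices that one agent draws an arbitrarily small random $V_i$ once. To our knowledge, this guarantee is new for variable smoothing even when $d=1$.
2. Without a tilt, the conclusion fails for $\ell_1$-regularized sparse PCA on an *open* set of data (Theorem 10). The reason is that the data exert no force along rotations of the columns of $X$.

### C. Notations

Norms and inner products are Frobenius, except for the spectral norm $\|\cdot\|_2$. We write $\operatorname{sym}(B)=(B+B^\top)/2$ and $\mathcal B=\{X:\|X\|_2\le2\}$.

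Constants may change from line to line. A constant $C$ depends only on $n,p,d$, the parameters $\lambda,b$ below, the Lipschitz constants of the $g_i$, and bounds and Lipschitz constants of the $\nabla f_i$ on $\mathcal B$. Constants $K,\gamma>0$ may depend on the whole instance and on the stationary point considered, but not on $k$ or $\sigma$.

## II. PRELIMINARIES

### A. Stationarity Condition

For $Z\in\mathcal S$, the orthogonal projection onto the tangent space $\mathcal T_Z$ is $\operatorname{proj}_ZG=G-Z\operatorname{sym}(Z^\top G)$. We have

$$\|(I-\operatorname{proj}_Z)(Z'-Z)\|\le\tfrac12\|Z'-Z\|^2\qquad(Z,Z'\in\mathcal S).\tag{2}$$

A point $Z\in\mathcal S$ is *stationary* if $0\in\operatorname{proj}_Z\sum_i(\nabla f_i(Z)+\partial g_i(Z)-V_i)$.

### B. Mixing Matrix

**Assumption 2.** The matrix $W$ is symmetric, doubly stochastic and supported on the network. With $J=\mathbf 1\mathbf 1^\top/d$, it satisfies $\lambda:=\|W-J\|_2<1$.

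### C. Semialgebraic Families

Call a semialgebraic subset of $\mathbb R^N$ *thin* if its dimension is less than $N$. We use semialgebraic choice, Sard's theorem, continuity outside thin sets, and the fact that closures and semialgebraic maps do not increase dimension [17]. We also use Puiseux's theorem with parameters.

**Lemma 1** (see [18]). *Let $u:(0,1]\times\mathbb R^N\to\mathbb R$ be semialgebraic. For every $m^*$ outside a thin set, the following holds for $m$ near $m^*$ and small $\sigma>0$. Either $u\equiv0$, or $u(\sigma,m)=t^j\hat u(t,m)$, where $t=\sigma^{1/\ell}$, $j\in\mathbb Z$, $\ell\in\mathbb N$, and $\hat u$ is analytic and nonzero near $(0,m^*)$. In particular, $\|\nabla_mu\|\le K|u|$ there.*

The next lemma is a form of Verdier's condition that is uniform in $\sigma$. Its proof adapts the usual wing argument [19].

**Lemma 2.** *Let $\Gamma(\sigma,m,\zeta)$ be a semialgebraic map that is Lipschitz in $\zeta$, uniformly in $(\sigma,m)\in(0,1]\times\mathbb R^N$, with $\Gamma(\sigma,m,0)=0$. For every $m^*$ outside a thin set,*

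$$\|\Gamma(\sigma,m,\zeta)-\Gamma(\sigma,\tilde m,\zeta)\|\le K\|\zeta\|\,\|m-\tilde m\|$$

*for all $m,\tilde m$ near $m^*$, all small $\sigma$ and all $\zeta$.*

*Proof.* Define the extended-valued semialgebraic functions

$$l(\sigma,m,\zeta)=\limsup_{\tilde m\to m}\frac{\|\Gamma(\sigma,\tilde m,\zeta)-\Gamma(\sigma,m,\zeta)\|}{\|\tilde m-m\|},\qquad L(\sigma,m)=\sup_{\zeta\ne0}\frac{l(\sigma,m,\zeta)}{\|\zeta\|}.$$

The limit $L_0(m)=\lim_{\sigma\downarrow0}L(\sigma,m)$ exists in $[0,\infty]$.

Suppose $L_0=\infty$ on a ball. Choose a semialgebraic $\zeta(\sigma,m)\ne0$ with $l\ge\min\{L/2,1/\sigma\}\|\zeta\|$, and put $\hat\Gamma(\sigma,m)=\Gamma(\sigma,m,\zeta(\sigma,m))$. Apply Lemma 1 to the coordinates of $\zeta$ and $\hat\Gamma$. At some $m$ in the ball, for all small $\sigma$,

$$\|D_m\zeta\|\le K\|\zeta\|,\qquad\|D_m\hat\Gamma\|\le K\|\hat\Gamma\|\le K\|\zeta\|.$$

Lipschitz continuity in $\zeta$ gives $l\le\|D_m\hat\Gamma\|+K\|D_m\zeta\|\le K\|\zeta\|$, a contradiction.

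Hence $L_0$ is finite outside a thin set. There, choose a semialgebraic $\sigma_0(m)>0$ such that $L(\sigma,m)\le L_0(m)+1$ for $\sigma<\sigma_0(m)$. Outside a larger thin set, $L_0$ and $\sigma_0$ are continuous. So $L$ is bounded for $m$ in a ball around $m^*$ and $\sigma$ small. This pointwise bound gives the Lipschitz bound along segments. ∎

## III. SMOOTHING TECHNIQUE

### A. Moreau Envelope

Let $\operatorname{env}_{\sigma,g}(X)=\min_Y\{g(Y)+\|Y-X\|^2/(2\sigma)\}$, where $g$ is convex and Lipschitz. Its gradient $G$ is bounded by the Lipschitz constant of $g$ and is $1/\sigma$-Lipschitz. It satisfies $G\in\partial g(X-\sigma G)$ and $\partial_\sigma\operatorname{env}_{\sigma,g}=-\|G\|^2/2$. The inclusion also gives $G=\nabla\operatorname{env}_{\sigma',g}(X+(\sigma'-\sigma)G)$.

Following [1], set

$$G_i=\nabla f_i(X)+\nabla\operatorname{env}_{\sigma,g_i}(X)-V_i,\qquad R_i(\sigma,X)=\tfrac12G_i(3I-X^\top X)-X\operatorname{sym}(X^\top G_i).$$

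For $X,X'\in\mathcal B$ and $\sigma,\sigma'\in(0,1]$, the facts above give

$$\|R_i(\sigma,X)\|\le C,\qquad\|R_i(\sigma',X')-R_i(\sigma,X)\|\le C\,\frac{\|X'-X\|+|\sigma'-\sigma|}{\sigma}.\tag{3}$$

### B. Smoothed Problem

Put $h_\sigma=\frac1d\sum_i(f_i+\operatorname{env}_{\sigma,g_i})$, with $\operatorname{env}_{0,g}=g$, and $\Phi_\sigma=h_\sigma-\langle V,\cdot\rangle$. For $\sigma>0$, the Riemannian gradient of $\Phi_\sigma$ at $Z\in\mathcal S$ is

$$y(\sigma,Z)=\frac1d\sum_iR_i(\sigma,Z).$$

Its Lipschitz constant may blow up as $\sigma\to0$. We therefore use Minty's variable $m$ and an auxiliary envelope, neither of which the algorithm computes:

$$m(\sigma,Z)=Z+\tau\big(y(\sigma,Z)+V\big),\qquad\varphi_\sigma(m)=\min_{Z\in\mathcal S}\Big\{h_\sigma(Z)+\frac{\|Z-m\|^2}{2\tau}\Big\}.$$

The matrices $y+V$ and $\nabla h_\sigma(Z)$ differ by a bounded normal vector. Convexity of the envelopes and (2) thus give

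$$h_\sigma(Z')\ge h_\sigma(Z)+\langle y+V,Z'-Z\rangle-C\|Z'-Z\|^2\qquad(Z'\in\mathcal S).$$

The same inequality holds with $\sigma=0$ and $y=0$ when $Z$ is stationary. Fix $\tau=1/(4C)$. In both cases, *$Z$ is the unique minimizer defining $\varphi_\sigma(Z+\tau(y+V))$.*

**Proposition 3.** *There is a thin set $\mathcal V$, depending only on the $f_i$ and $g_i$, such that (1) has finitely many stationary points whenever $V\notin\mathcal V$. For each of them, say $X^*$, there is a ball $\mathcal U$ around $m^*=X^*+\tau V$ with the following properties for small $\sigma$.*

*(a) On $\mathcal U$, $\nabla\varphi_\sigma$ and $\nabla^2\varphi_\sigma$ are Lipschitz in $(\sigma,m)$, including at $\sigma=0$. The operator $\mathsf A=\nabla^2\varphi_0(m^*)$ is invertible, and $\nabla\varphi_0(m^*)=V$. If $m=m(\sigma,Z)\in\mathcal U$, then $\nabla\varphi_\sigma(m)=y(\sigma,Z)+V$.*

*(b) If $m=m(\sigma,Z)$ and $\tilde m=m(\sigma,\tilde Z)$ lie in $\mathcal U$, with gradients $y$ and $\tilde y$, then*

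$$\|Z-\tilde Z\|+\|m-\tilde m\|\le K\|y-\tilde y\|,\qquad\|Z-X^*\|\le K(\|y\|+\sigma).$$

*Moreover, for $\|\Delta\|\le\sigma/2$ and $\sigma/2\le\sigma'\le\sigma$,*

$$\big\|R_i(\sigma',Z+\Delta)-R_i(\sigma,Z)-R_i(\sigma',\tilde Z+\Delta)+R_i(\sigma,\tilde Z)\big\|\le K\frac{\|\Delta\|+\sigma-\sigma'}{\sigma}\|y-\tilde y\|.\tag{4}$$

*(c) There is a differentiable function $\vartheta$, with $\vartheta(\sigma)\to\Phi_0(X^*)$ as $\sigma\downarrow0$, such that all $Z\in\mathcal S$ in a fixed neighborhood of $X^*$ satisfy*

$$|\Phi_\sigma(Z)-\vartheta(\sigma)|\le K\|y(\sigma,Z)\|^2,\qquad|\partial_\sigma\Phi_\sigma(Z)-\vartheta'(\sigma)|\le K\|y(\sigma,Z)\|.\tag{5}$$

*(d) If $\mathsf A\succ0$, then $X^*$ is a strict local minimizer. Otherwise $\mathsf A$ has a negative eigenvalue with an eigenvector in $\mathcal T_{X^*}$.*

*Proof.* Let $P_\sigma(m)$ be a semialgebraic selection of minimizers defining $\varphi_\sigma(m)$. Apply Lemma 1 to $\varphi$. Apply Lemma 2 to the maps

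$$\Gamma_i\big(\sigma,m,(s,\Delta)\big)=R_i\big((1-s)\sigma,P_\sigma(m)+\sigma\Delta\big)-R_i\big(\sigma,P_\sigma(m)\big),$$

formed with $V_i=0$, for $0\le s\le\frac12$ and $\|\Delta\|\le\frac12$. They satisfy its hypotheses by (3). Let $\mathcal N$ be a closed thin set containing all the exceptional sets.

Near any point outside $\mathcal N$, the locally bounded function $\varphi$ is analytic in $(\sigma^{1/\ell},m)$, up to $\sigma=0$. For any minimizer $Z$, the function $h_\sigma(Z)+\|Z-m\|^2/(2\tau)$ of $(\sigma,m)$ touches $\varphi$ from above. Therefore

$$\nabla\varphi_\sigma(m)=(m-Z)/\tau,\qquad\partial_\sigma\varphi_\sigma(m)=\partial_\sigma h_\sigma(Z),\tag{6}$$

where the second identity is for $\sigma>0$. It shows that $\partial_\sigma\varphi$ is bounded. Its Puiseux expansion thus has no negative powers, and its derivatives in $m$ are locally bounded as well.

Let $\mathcal V$ consist of the image of $\mathcal N$ under $m\mapsto(m-P_0(m))/\tau$ and the critical values of $\nabla\varphi_0$ outside $\mathcal N$. This set is thin. If $V\notin\mathcal V$ and $X^*$ is stationary, then $P_0(m^*)=X^*$. Hence $m^*\notin\mathcal N$ and $\mathsf A$ is invertible, which proves (a). Stationary points are then isolated. They form a semialgebraic set, so there are finitely many.

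Shrink $\mathcal U$ so that $\nabla\varphi_\sigma$ is uniformly bi-Lipschitz on it. This gives the first two bounds in (b). Lemma 2 gives (4) for the untilted part of $R_i$. The remaining part is a polynomial in $X$, for which (4) is immediate.

For (c), put $\psi_\sigma(m)=\varphi_\sigma(m)-\langle V,m\rangle+\tau\|V\|^2/2$. The implicit function theorem gives a critical point $m_\sigma\to m^*$ of $\psi_\sigma$. Set $\vartheta(\sigma)=\psi_\sigma(m_\sigma)$. If $m=m(\sigma,Z)\in\mathcal U$, then

$$\Phi_\sigma(Z)=\psi_\sigma(m)-\tfrac\tau2\|y\|^2,\qquad\partial_\sigma\Phi_\sigma(Z)-\vartheta'(\sigma)=\partial_\sigma\varphi_\sigma(m)-\partial_\sigma\varphi_\sigma(m_\sigma).$$

Since $\|m-m_\sigma\|\le K\|y\|$, (5) follows. If $Z$ is near $X^*$ but $m\notin\mathcal U$, then $\|y\|\ge\gamma$. In that case (5) holds because its left sides are bounded.

For (d), note that $\Phi_0(Z)\ge\psi_0(Z+\tau V)$ on $\mathcal S$, with equality at $X^*$. This proves the first assertion. By (6), $I-\tau\mathsf A=DP_0(m^*)$ has its range in $\mathcal T_{X^*}$, which proves the second. ∎

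### C. Algorithm

Put $\Psi(X)=X(X^\top X-I)$. We study the iteration of [1] with parameters that depend on $k\ge1$.

**Algorithm 1** (THANOS with vanishing smoothing). Given $X_{\rm init}\in\mathcal S$, set $X_i^{(1)}=X_{\rm init}$ and $D_i^{(1)}=H_i^{(1)}$, and iterate

$$\begin{aligned}H_i^{(k)}&=\beta_k\Psi(X_i^{(k)})+R_i(\sigma_k,X_i^{(k)}),\\X_i^{(k+1)}&=\textstyle\sum_jW(i,j)\big(X_j^{(k)}-\eta_kD_j^{(k)}\big),\\D_i^{(k+1)}&=\textstyle\sum_jW(i,j)D_j^{(k)}+H_i^{(k+1)}-H_i^{(k)}.\end{aligned}$$

## IV. CONVERGENCE ANALYSIS

**Condition 1.** The parameters are $\sigma_k=k^{-\alpha}$, $\eta_k=c\sigma_k$ and $\beta_k=b/\eta_k$, where

$$0<\alpha<\tfrac23,\qquad0<b\le\frac{(1-\lambda)^2}{50},\qquad0<c\le c_0.$$

The threshold $c_0$ is fixed by finitely many requirements of the form $Cc\le1$ below. It does not depend on the tilt or on the conditioning of any stationary point. Assumptions 1 and 2 and Condition 1 hold throughout this section.

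We often omit the index $k$ and mark $k+1$ by a plus sign. Write the polar decomposition of the average iterate as $\bar X=Z(I+N)$, with $Z\in\mathcal S$ and $N$ symmetric. Put

$$U_i=X_i-\bar X,\qquad T_i=\eta(D_i-\bar D),\qquad y_k=y(\sigma_k,Z_k).$$

Stack the $U_i$ and $T_i$, and measure the error $e=(N,U,T)$ by

$$|e|=\|N\|+\|U\|+\kappa\|T\|,\qquad\kappa=\frac2{1-\lambda},\qquad E_k=\frac{|e_k|}{\eta_k}.$$

For two runs, tildes mark the second and $\delta$ denotes their difference. The *displacements* of the first run are $X_i-Z$, $X_i^+-Z$ and $Z^+-Z$. Let $\omega_k$ be $(E_k+\eta_k)\|\delta Z_k\|$ plus the largest value of the left side of (4) at $(\sigma_k,Z_k,\tilde Z_k)$, over all $i$, all displacements $\Delta$, and $\sigma'\in\{\sigma_k,\sigma_{k+1}\}$.

**Lemma 4.** *All local iterates lie in $\mathcal B$, $Z_k$ is well defined, and $E_k\le C$. The displacements have norm at most $C(|e|+\eta\|y\|)$. Each of*

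$$\|Z^+-Z+\eta y\|,\qquad|e^+|-(1-2b)|e|,\qquad\eta\|y^+-y\|$$

*is at most $Cc(|e|+\eta\|y\|)+C\eta/k$. Each of*

$$\|\delta Z^+-\delta Z+\eta\,\delta y\|,\qquad|\delta e^+|-(1-2b)|\delta e|,\qquad\eta\|\delta y^+-\delta y\|$$

*is at most $Cc(|\delta e|+\eta\|\delta y\|)+C\eta\omega_k$.*

*Proof.* Put

$$r=\frac1d\sum_i\big[R_i(\sigma,X_i)-R_i(\sigma,Z)\big],\qquad s_i=R_i(\sigma^+,X_i^+)-R_i(\sigma,X_i),$$

and $\theta=\eta^+/\eta\le1$. Tracking preserves $\bar D=\bar H$, so

$$\bar X^+=\bar X-\frac bd\sum_i\Psi(X_i)-\eta(y+r).$$

Expand the polar decomposition, using $\sum_iU_i=0$ and $y\in\mathcal T_Z$. Together with the other updates, this gives

$$\begin{aligned}Z^+&=Z-\eta y-\eta\operatorname{proj}_Zr+q_1,\\N^+&=(1-2b)N-\eta\operatorname{sym}(Z^\top r)+q_2,\\U^+&=(W-J)(U-T),\\T^+&=\theta(W-J)T+(I-J)\big[b\Psi(X^+)-\theta b\Psi(X)+\eta^+s\big].\end{aligned}\tag{7}$$

Here $q=(q_1,q_2)$ is a smooth function of $Z$ and of $z=(N,U,\eta(y+r))$ for small $z$. It vanishes to second order at $z=0$.

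*Boundedness.* The map $\Psi$ is $11$-Lipschitz on $\mathcal B$, so $\|(I-J)\Psi(X)\|\le11\|U\|$. The choice of $b$ gives

$$\lambda+22\kappa b\le1-2b,\qquad\lambda/\kappa+\lambda+11b\le1-2b.$$

The last two lines of (7) therefore imply

$$\|U^+\|+\kappa\|T^+\|\le(1-2b)(\|U\|+\kappa\|T\|)+\kappa\eta\|s\|.\tag{8}$$

While $|e|$ is below a small constant, $X_i$ and $X_i^+$ lie in $\mathcal B$, and $y,r,s$ are bounded by (3). Then

$$|e^+|\le(1-2b)|e|+C|e|^2+C\eta\le(1-b)|e|+C\eta.$$

Since $|e_1|\le C\eta_1$, this persists for all $k$ when $c$ is small. Summing the recursion with $\eta_j\le(1+k-j)\eta_k$ gives $E_k\le C$. In particular, $\|z\|\le C\eta\le Cc$.

*One run.* By (3), $\eta\|r\|\le Cc|e|$. Also $\|q\|\le C\|z\|^2\le C\eta(|e|+\eta\|y\|)$. The first three lines of (7) now give the bound on the displacements. By (3) again,

$$\eta\|s\|+\eta\|y^+-y\|\le Cc(|e|+\eta\|y\|)+C\eta/k.$$

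The first group of bounds follows from (7) and (8).

*Two runs.* Write $\Theta=c(|\delta e|+\eta\|\delta y\|)+\eta\omega_k$. The quantities $r$, $s_i$ and $y^+-y$ are fixed linear combinations of increments $R_i(\sigma',Z+\Delta)-R_i(\sigma,Z)$, where $\Delta$ is a displacement. Between the runs, such an increment changes by at most $C\|\delta\Delta\|/\sigma+\omega_k$.

For $\Delta=X_i-Z=ZN+U_i$, we have $\|\delta\Delta\|\le|\delta e|+\eta\omega_k$. Hence $\eta\|\delta r\|\le C\Theta$. We also have

$$\eta\|r\|\|\delta Z\|\le C\Theta,\qquad\|\delta q\|\le C\eta\|\delta z\|+C\eta^2\|\delta Z\|\le C\Theta.$$

By (7), both $\|\delta Z^+-\delta Z+\eta\delta y\|$ and $\|\delta N^+-(1-2b)\delta N\|$ are at most $C\Theta$.

Using $\|N^+\|\le C(|e|+\eta^2)$, we obtain $\|\delta\Delta\|\le C(|\delta e|+\eta\|\delta y\|+\eta\omega_k)$ for the other displacements. Thus $\eta\|\delta s\|+\eta\|\delta y^+-\delta y\|\le C\Theta$. Finally,

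$$\|\delta[(I-J)\Psi(X)]\|\le11\|\delta U\|+C\|U\|\|\delta\bar X\|\le11\|\delta U\|+C\Theta,$$

and likewise at time $k+1$, since $\|U^+\|\le|e|$. So (8) holds for differences, up to an added $C\Theta$. ∎

The network errors can now be eliminated.

**Proposition 5.** *(a) Every run satisfies $E_k\le\|y_k\|+C/k$, and*

$$\|Z^+-Z+\eta y\|+\eta\|y^+-y\|\le C\eta(c\|y\|+1/k),\tag{9}$$

$$\Phi_\sigma(Z^+)\le\Phi_\sigma(Z)-\tfrac12\eta\|y\|^2+C\eta/k^2.\tag{10}$$

*(b) Any two runs satisfy $|\delta e|\le\|\delta Z\|$ and $\|\delta Z^+-\delta Z\|\le\frac b4\|\delta Z\|$. The map $X_{\rm init}\mapsto Z_k$ is a homeomorphism of $\mathcal S$.*

*(c) Suppose (5) holds, for some differentiable $\vartheta$, at $(\sigma_k,Z_k)$ and at $(\sigma,Z_{k+1})$ for all $\sigma\in[\sigma_{k+1},\sigma_k]$. Then $w_k=\Phi_{\sigma_k}(Z_k)-\vartheta(\sigma_k)$ satisfies*

$$w_{k+1}\le w_k-\gamma\eta_k|w_k|-\tfrac18\eta_k\|y_k\|^2+K_0\eta_k/k^2\tag{11}$$

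*with constants $\gamma,K_0>0$. Consequently, for all large $k$ and every $K_1\ge2K_0/\gamma$, the bound $w_k\le K_1/k^2$ implies $w_{k+1}\le K_1/(k+1)^2$.*

*Proof.* (a) For $k\ge1/b$, we have $(1-2b)\eta/\eta^+\le1-b$. Lemma 4 gives

$$E^+-\|y^+\|\le(1-b+Cc)E-(1-Cc)\|y\|+\frac Ck\le\Big(1-\frac b2\Big)(E-\|y\|)+\frac Ck.\tag{12}$$

Thus $E_k-\|y_k\|\le C/k$, and (9) follows. By smoothness and (2),

$$\Phi_\sigma(Z^+)\le\Phi_\sigma(Z)+\langle y,Z^+-Z\rangle+C\|Z^+-Z\|^2/\sigma.$$

Inserting (9) gives (10).

(b) By (3), $\eta(\|\delta y\|+\omega_k)\le Cc\|\delta Z\|$ and $|\delta e_1|\le Cc\|\delta Z_1\|$. If $|\delta e|\le\|\delta Z\|$, then Lemma 4 gives

$$\|\delta Z^+-\delta Z\|\le\tfrac b4\|\delta Z\|,\qquad|\delta e^+|\le(1-b)\|\delta Z\|\le\|\delta Z^+\|.$$

Induction proves both inequalities. So the map is continuous and injective. It preserves the components of $\mathcal S$, because each step has length at most $Cc$. Invariance of domain and compactness make it surjective.

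(c) By (3) and (9), $\|y(\sigma,Z_{k+1})\|\le C(\|y_k\|+1/k)$ on the stated interval, whose length is at most $\eta_k/(ck)$. By (5), decreasing $\sigma$ across this interval changes $\Phi_\sigma(Z_{k+1})-\vartheta(\sigma)$ by at most

$$K\eta_k(\|y_k\|+1/k)/k\le\tfrac14\eta_k\|y_k\|^2+K\eta_k/k^2.$$

Add (10) and use $|w_k|\le K\|y_k\|^2$ to obtain (11). Once $4/k\le\gamma\eta_k\le1$, the bound $w_k\le K_1/k^2$ gives

$$w_{k+1}\le K_1(1-\gamma\eta_k/2)/k^2\le K_1/(k+1)^2.\qquad∎$$

**Proposition 6.** *Let $V\notin\mathcal V$. Every run converges to a stationary point $X^*$, with*

$$\|y_k\|=O(k^{-1+\alpha/2})=o(\eta_k),\qquad\|Z_k-X^*\|+\max_i\|X_i^{(k)}-X^*\|=O(\sigma_k).$$

*Proof.* By (10) and $|\partial_\sigma\Phi_\sigma|\le C$, we have $\sum_k\eta_k\|y_k\|^2<\infty$.

The graphs of the $\partial g_i$ are closed. Hence a non-stationary point has a ball around it on which $\|y(\sigma,\cdot)\|\ge\gamma$ for all small $\sigma$. The sum of $\eta_k$ over the visits to this ball is finite, and so is the total length of the steps taken from it. The sequence cannot stay in the ball, since $\sum_k\eta_k=\infty$. It can cross from the concentric half-ball to the exterior only finitely often. Thus every accumulation point is stationary. There are finitely many stationary points and $Z_{k+1}-Z_k\to0$, so $Z_k$ converges to one of them, $X^*$.

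Now (11) holds for large $k$, and $w_k\to0$. Proposition 5(c) gives $w_k\le O(k^{-2})$. If $w_k<-K_0/(\gamma k^2)$ for some large $k$, then (11) makes $w$ decrease forever after, contradicting $w_k\to0$. Hence $|w_k|=O(k^{-2})$, and (11) gives $\eta_k\|y_k\|^2=O(k^{-2})$.

Because $\alpha<2/3$, this implies $\|y_k\|=o(\eta_k)$. The distance bound follows from Proposition 3(b) and $|e_k|\le C\eta_k$. ∎

To exclude saddles, we show that any two runs with the same limit eventually satisfy $\langle\delta Z,\delta y\rangle\ge0$. Using an indefinite form on pairs of orbits is a classical idea in dynamics [20].

**Theorem 7.** *Let $V\notin\mathcal V$. Every run of Algorithm 1 converges to a stationary point of (1) at the rate $O(k^{-\alpha})$. The set of $X_{\rm init}\in\mathcal S$ whose limit is not a strict local minimizer has Hausdorff dimension at most $\dim\mathcal S-1$.*

*Proof.* Fix a stationary point $X^*$ that is not a strict local minimizer. By Proposition 6, its basin is the union over $j\in\mathbb N$ of the sets

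$$\mathcal I_j=\big\{X_{\rm init}:\ \|Z_k-X^*\|\le j\sigma_k,\ \ \|y_k\|\le jk^{-1+\alpha/2}\ \text{ for all }k\ge j\big\}.$$

Fix $j$ and consider two runs from $\mathcal I_j$. All time thresholds and $o(\cdot)$ terms below are uniform over such pairs. For large $k$, both $m_k=m(\sigma_k,Z_k)$ and $\tilde m_k$ lie in $\mathcal U$.

*Step 1: the gradient difference dominates the error difference.* The displacements are $o(\sigma_k)$, and $E_k\to0$. Proposition 3(b) therefore gives $\omega_k\le c\|\delta y_k\|$ from some time $k_1\ge1/b$ on. Put $\hat E_k=|\delta e_k|/\eta_k$. As in (12), Lemma 4 gives

$$\hat E^+-\|\delta y^+\|\le(1-b/2)(\hat E-\|\delta y\|).$$

By Proposition 5(b),

$$\hat E_k-\|\delta y_k\|\le\Big(1-\frac b2\Big)^{k-k_1}\frac{\|\delta Z_{k_1}\|}{\eta_{k_1}}\le\Big(\frac{1-b/2}{1-b/4}\Big)^{k-k_1}\frac{\|\delta Z_k\|}{\eta_{k_1}}.$$

Since $\|\delta Z_k\|\le K\|\delta y_k\|$, we have $\hat E_k\le2\|\delta y_k\|$ for large $k$. Lemma 4 then yields

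$$\|\delta Z^+-\delta Z+\eta\,\delta y\|+\eta\|\delta y^+-\delta y\|\le Cc\,\eta\|\delta y\|.\tag{13}$$

*Step 2: monotonicity.* By (6), $\delta Z_k=\mathsf P_k\delta m_k$, where

$$\mathsf P_k=I-\tau\int_0^1\nabla^2\varphi_{\sigma_k}(\tilde m_k+t\,\delta m_k)\,dt$$

is self-adjoint. By (9), $\|m^+-m\|\le C(\|y\|+1/k)=o(\eta)$, and the same holds for $\tilde m$. Proposition 3(a) gives $\|\mathsf P^+-\mathsf P\|=o(\eta)$.

Put $Q_k=\langle\delta Z_k,\delta y_k\rangle$. From $\tau\,\delta y=\delta m-\delta Z$ we obtain the identity

$$Q^+-Q=\langle\delta Z^+-\delta Z,\ \delta y+\delta y^+\rangle+\tau^{-1}\big\langle(\mathsf P-\mathsf P^+)\delta m,\ \delta m^+\big\rangle.$$

By (13), the first term is at most $-\eta\|\delta y\|^2$. By Proposition 3(b), the second is $o(\eta)\|\delta y\|^2$. So $Q_k$ is nonincreasing after a uniform time. It tends to zero, and hence $Q_k\ge0$ after that time.

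*Step 3: dimension.* Proposition 3(d) gives a unit eigenvector $\xi\in\mathcal T_{X^*}$ of $\mathsf A$ with a negative eigenvalue. Then $\langle(\mathsf A^{-1}-\tau I)\xi,\xi\rangle<0$. By Proposition 3(a),

$$0\le Q_k=\big\langle(\mathsf A^{-1}-\tau I)\delta y_k,\delta y_k\big\rangle+o(\|\delta y_k\|^2).$$

For large $k$, the direction of $\delta y_k$ thus stays away from $\pm\xi$. It is also nearly tangent at $X^*$, because

$$(I-\operatorname{proj}_{X^*})\delta y=(\operatorname{proj}_Z-\operatorname{proj}_{X^*})\delta y+(\operatorname{proj}_Z-\operatorname{proj}_{\tilde Z})\tilde y=o(\|\delta y\|).$$

Let $\Pi$ be the orthogonal projection onto $\mathcal T_{X^*}\cap\xi^\perp$. For one fixed large $k$, all pairs then satisfy $\|\Pi\,\delta y_k\|\ge\gamma\|\delta y_k\|$. Consequently,

$$\|\delta X_{\rm init}\|\le(1-b/4)^{-k}\|\delta Z_k\|\le K(1-b/4)^{-k}\|\Pi\,\delta y_k\|.$$

So $\mathcal I_j$ is a Lipschitz image of a subset of a space of dimension $\dim\mathcal S-1$. Taking the union over $j$ and $X^*$ completes the proof. ∎

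## V. A TRAP IN SPARSE PCA

### A. Test Problem

We turn to the first test problem of [1], in which $\mu>0$ and

$$f_i(X)=-\tfrac12\operatorname{tr}(X^\top A_iA_i^\top X),\qquad g_i(X)=\frac\mu d\|X\|_1,\qquad V_i=0.\tag{14}$$

Put $\Sigma=\mu^{-1}\sum_iA_iA_i^\top$. We write the proofs for $\mu=d$, so that

$$\Phi_\sigma(X)=-\tfrac12\operatorname{tr}(X^\top\Sigma X)+\operatorname{env}_{\sigma,\|\cdot\|_1}(X).$$

Other values of $\mu$ only multiply $\Phi_\sigma$ and $\sigma$ by $\mu/d$.

Let $B^*\in\mathbb R^{16\times2}$ have the rows below, divided by $\sqrt{75}$. Rows $7,\dots,16$ are the additional copies.

| Row | $r_1$ | $r_2$ | $r_3$ | $r_4$ | $r_5$ | $r_6$ |
|---|---|---|---|---|---|---|
| Value | $(2,-1)$ | $(1,2)$ | $(3,1)$ | $(1,-3)$ | $(4,3)$ | $(5,0)$ |
| Total copies | 4 | 4 | 1 | 5 | 1 | 1 |

The columns of $B^*$ are orthonormal, and its only zero is at position $(6,2)$. Let $S_B=[s_1\ s_2]$ be its sign matrix, with $-1$ at that position. For $B=[b_1\ b_2]$, put

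$$\ell(B)=\langle b_1,s_2\rangle-\langle b_2,s_1\rangle.$$

The table gives $\sqrt{75}\,\ell(B^*)=-4-4+2+10+1-5=0$ and $\|B^*\|_1=4\sqrt3$. Hence, for small $t>0$,

$$\big\|[\,b_1^*\cos t+b_2^*\sin t,\ \ b_2^*\cos t-b_1^*\sin t\,]\big\|_1=4\sqrt3\cos t.\tag{15}$$

This rotation leaves every $f_i$ unchanged. So a matrix whose first two columns are $B^*$, padded with zeros, is never a local minimizer. We next add columns whose zeros force these two columns to equal $B^*$, so that the coincidence $\ell(B^*)=0$ survives changes in the data. Encoding equations by incidences goes back to von Staudt.

### B. Construction

For a matrix $B$ with rows $r_i$, put $\Delta_{ij}=\det(r_i,r_j)$ and

$$[ij|kl]=\Delta_{ik}\Delta_{il}+\Delta_{jk}\Delta_{jl}.$$

To *generate row $l$ from $(i,j,k)$* means to impose $[ij|kl]=[kl|ij]=0$. We impose the following relations.

- Generate rows $4,5,6$ from $(1,2,3)$, $(2,3,1)$, $(1,3,2)$, respectively.
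- Generate each additional copy of $r_1,r_2,r_4$ from $(2,3,5)$, $(1,3,6)$, $(1,2,3)$, respectively.
- Impose $[45|62]=[46|51]=0$.

**Lemma 8.** *These 28 relations hold at $B^*$ and have independent differentials there. Their solutions near $B^*$ are the matrices $B^*M$ with $M\in\mathbb R^{2\times2}$.*

*Proof.* Write $r_k=sr_i+tr_j$ and $r_l=s'r_i+t'r_j$. The generating relations become

$$ss'+tt'=0,\qquad st+s't'=0.$$

For $st\ne0$, their solutions are $(s',t')=\pm(t,-s)$, with Jacobian $\pm2st\ne0$.

Replacing $B$ by $BM$ multiplies each relation by $(\det M)^2$. We may therefore normalize $r_1=(1,0)$ and $r_2=(0,1)$, leaving 28 unknowns. Write $r_3=(s,t)$, so that $B^*$ corresponds to $s=t=1$. The generating relations determine all other rows in turn, with

$$r_4=(t,-s),\qquad r_5=\Big(t,\frac{1+t^2}s\Big),\qquad r_6=\Big(\frac{1+s^2}t,s\Big).$$

The last two relations become

$$(1+s^2+t^2)(s-1/s)=0,\qquad(1+s^2+t^2)(t-1/t)=0,$$

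and $s=t=1$ is a nondegenerate solution. ∎

With $\mathbf e_i$ the coordinate vectors, associate with $[ij|kl]$ the two *partners*

$$\Delta_{jk}\mathbf e_i+\Delta_{ki}\mathbf e_j+\Delta_{ij}\mathbf e_k,\qquad\Delta_{jl}\mathbf e_i+\Delta_{li}\mathbf e_j+\Delta_{ij}\mathbf e_l.$$

Near $B^*$, each has three nonzero entries and spans the vectors in $\ker B^\top$ with that support. Their inner product is $[ij|kl]$. Number these 56 vectors $u_3(B),\dots,u_{58}(B)$, and put $u_j=u_j(B^*)$.

For small $\varepsilon>0$, define $X^*$ with $p=58$ columns and three kinds of rows. Unspecified entries are zero.

- There are 16 *base rows*, equal to $[B^*\ \ \varepsilon u_3\ \cdots\ \varepsilon u_{58}]$.
- Each pair $3\le j<l$ of non-partners has two *slack rows*. There, column $j$ equals $\varepsilon(1,1)^\top$. Column $l$ equals $\varepsilon$ times two fixed nonzero numbers with sum $-\langle u_j,u_l\rangle$.
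- Each column $j\ge3$ has four *private rows*. There it takes the value $\pi_j=\frac12+O(\varepsilon^2)$ that gives it unit norm.

Then $X^*\in\mathcal S$ with $n=3264$. Let $\mathcal Z$ be its set of zero positions, and let $\mathcal L=\{X:X_{\mathcal Z}=0\}$. Write $B(X)$ for the block of base rows in the first two columns of $X$.

**Lemma 9.** *For small $\varepsilon$, the following hold.*

*(a) The subspace $\mathcal L$ meets $\mathcal S$ transversally at $X^*$, and $B(X)=B^*$ for all $X\in\mathcal S\cap\mathcal L$ near $X^*$.*

*(b) There is $S^*\in\partial\|X^*\|_1$ such that $X^{*\top}S^*$ is symmetric, $S^*(6,2)=-1$, and the other entries of $S^*_{\mathcal Z}$ lie in $(-1,1)$. Moreover, there is $\Xi\in\mathcal T_{X^*}$ with $\Xi_{\mathcal Z}=S^*_{\mathcal Z}$ and $\ell(B(\Xi))<0$.*

*Proof.* (a) Let $X\in\mathcal S\cap\mathcal L$ be near $X^*$. Orthogonality to the first two columns makes the base part of column $j$ a nonzero multiple of $u_j(B(X))$. Partners share only base rows, so $B(X)$ satisfies the 28 relations. Thus $B(X)=B^*M$. Orthonormality and the zero at $(6,2)$ force $M=I$.

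For transversality, we solve the linearization of $X^\top X=I$ within $\mathcal L$, with an arbitrary symmetric right side, in the following order.

1. The equations $(1,j)$ and $(2,j)$ are solved by the three base entries of column $j$, as $\varepsilon Du_j[\dot B]$ plus a term independent of $\dot B$.
2. The partner equations then prescribe the differentials of the 28 relations. Lemma 8 solves them for $\dot B$, up to a term $B^*M$.
3. The three equations of the first two columns and the condition $\dot B(6,2)=0$ determine $M$.
4. Slack entries solve the other off-diagonal equations. Private entries then solve the diagonal ones.

(b) The vector $s_2$ is not in the range of $B^*$, because its third entry is not the sum of its first two. Choose a skew-symmetric $\Omega$ with $(B^*\Omega)(6,2)=-1$, and put

$$\zeta=B^*\Omega-t\,\big[(I-B^*B^{*\top})s_2,\ \ 0\big].$$

Then $B^{*\top}\zeta$ is skew-symmetric, $\zeta(6,2)=-1$, and $\ell(\zeta)<0$ for a large fixed $t$.

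Set $S^*=\operatorname{sign}X^*$ off $\mathcal Z$. On $\mathcal Z$, give $S^*$ and $\Xi$ the same values: $-1$ at $(6,2)$, an unknown $t_{jl}$ in column $l\ne j$ of the private rows of column $j$, and zero elsewhere. Set $B(\Xi)=\zeta$, and let $\Xi$ vanish on the slack rows. Denote the columns of $X^*,S^*,\Xi$ by $x_j,s_j^*,\xi_j$.

For $l\le2<j$, the equation $\langle x_j,s^*_l\rangle=\langle x_l,s^*_j\rangle$ reads

$$4\pi_jt_{jl}+O(\varepsilon)=\langle b_l^*,\operatorname{sign}u_j\rangle.$$

It gives $|t_{jl}|\le\sqrt3/2+O(\varepsilon)<1$. Next, choose bounded entries of $\xi_j$ on the support of $u_j$ so that $\langle x_l,\xi_j\rangle=-\langle x_j,\xi_l\rangle$ for $l=1,2$. This is possible because the three corresponding rows of $B^*$ span $\mathbb R^2$.

For distinct $j,l\ge3$, symmetry of $X^{*\top}S^*$ and skew-symmetry of $X^{*\top}\Xi$ prescribe values of order $\varepsilon$ for $4\pi_jt_{jl}\mp4\pi_lt_{lj}$. These determine $t_{jl},t_{lj}=O(\varepsilon)$. Finally, choose $\xi_j$ on its own private rows so that $\langle x_j,\xi_j\rangle=0$. ∎

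### C. Results

**Theorem 10.** *Let $(n,p)=(3264,58)$, and let the agents hold at least $n$ samples in total. There is a nonempty open set of data $(A_1,\dots,A_d)$ for which problem (14) has a stationary point $X^\circ$ with the following properties.*

*(a) $X^\circ$ is not a local minimizer.*

*(b) For all small $\sigma>0$, $\Phi_\sigma$ has a strict local minimizer $Z(\sigma)=X^\circ+O(\sigma)$ on $\mathcal S$.*

*(c) Under Assumption 2 and Condition 1 with $\alpha<1/2$, Algorithm 1 converges to $X^\circ$ from a nonempty open subset of $\mathcal S$. This includes the schedule $\sigma_k=k^{-1/3}$.*

*Proof. Step 1: the data.* Put

$$\Sigma_0=S^*X^{*\top}+X^*S^{*\top}-X^*(X^{*\top}S^*)X^{*\top}+\nu X^*X^{*\top}+\nu'I.$$

Consider the following system in $X$, $S_{\mathcal Z}$ and a symmetric $\Lambda$, where $S=\operatorname{sign}X^*$ off $\mathcal Z$:

$$-\Sigma X+S+X\Lambda=Y,\qquad X^\top X=I,\qquad X_{\mathcal Z}=\sigma S_{\mathcal Z}.\tag{16}$$

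At $(\sigma,\Sigma,Y)=(0,\Sigma_0,0)$, it has the solution $(X^*,S^*,(\nu+\nu')I)$. The Hessian of the Lagrangian there is

$$\langle\Delta,-\Sigma_0\Delta+\Delta\Lambda\rangle=\nu\|(I-X^*X^{*\top})\Delta\|^2+O(\|\Delta\|^2),$$

where the last term does not depend on $\nu$ or $\nu'$.

If $\Omega$ is skew-symmetric and $X^*\Omega\in\mathcal L$, then the private rows and the zero at $(6,2)$ force $\Omega=0$. So for large $\nu$, the Hessian is positive definite on $\mathcal T_{X^*}\cap\mathcal L$. Choose $\nu'$ so that $\Sigma_0\succ0$.

Together with Lemma 9(a), this shows that the Jacobian of (16) is invertible. The system thus has a locally unique solution, smooth in $(\sigma,\Sigma,Y)$. We take all data with $\Sigma$ near $\Sigma_0$, which is a nonempty open set. Write $Z(\sigma),S(\sigma),\Lambda(\sigma)$ for the solution with $Y=0$, and put $X^\circ=Z(0)$.

*Step 2: the saddle persists.* By Lemma 9(a), $B(X^\circ)=B^*$ for all these data. By (16), $Z(\sigma)^\top S(\sigma)$ is symmetric. Compare its entries $(1,2)$ and $(2,1)$. The rows outside the base cancel, since $Z=\sigma S$ there in both columns. With $\chi(\sigma)=1+S(\sigma)(6,2)$, what remains is

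$$\ell\big(B(Z(\sigma))\big)+Z(\sigma)(6,1)\,\chi(\sigma)=0.\tag{17}$$

Hence $\chi(0)=0$ for all these data. The other entries of $S(0)_{\mathcal Z}$ stay in $(-1,1)$, so $X^\circ$ is stationary. Equation (15) proves (a).

*Step 3: smoothing creates a minimizer.* At $\Sigma_0$, the derivative $Z'(0)$ is tangent and equals $S^*$ on $\mathcal Z$. So $Z'(0)-\Xi$ is tangent to $\mathcal S\cap\mathcal L$, and Lemma 9(a) gives $B(Z'(0))=B(\Xi)$. Differentiating (17) yields $\chi'(0)>0$. This inequality persists for $\Sigma$ near $\Sigma_0$.

For small $\sigma>0$, all entries of $Z(\sigma)_{\mathcal Z}$ therefore have modulus at most $\sigma-2\gamma_0\sigma^2$, for some $\gamma_0>0$. The other entries stay away from zero. On the ball $\mathcal O_\sigma$ of radius $\gamma_0\sigma^2$ around $Z(\sigma)$, the envelope of $\|\cdot\|_1$ thus equals

$$\langle\operatorname{sign}X^*,X\rangle+\frac{\|X_{\mathcal Z}\|^2}{2\sigma}$$

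up to a term independent of $X$. In particular, $y(\sigma,Z(\sigma))=0$.

Put $\vartheta(\sigma)=\Phi_\sigma(Z(\sigma))$. The Lagrangian is quadratic, so every $Z=Z(\sigma)+\Delta$ in $\mathcal S\cap\mathcal O_\sigma$ satisfies

$$\Phi_\sigma(Z)-\vartheta(\sigma)=\tfrac12\langle\Delta,-\Sigma\Delta+\Delta\Lambda(\sigma)\rangle+\frac{\|\Delta_{\mathcal Z}\|^2}{2\sigma}\ge\gamma\|\Delta\|^2\tag{18}$$

for small $\sigma$. Indeed, if the inequality failed along $\sigma,\gamma\to0$, a limit of $\Delta/\|\Delta\|$ would lie in $\mathcal T_{X^\circ}\cap\mathcal L$ and have nonpositive Hessian. Positive definiteness on that space persists near $\Sigma_0$ by transversality. This proves (b).

*Step 4: the iterates are trapped.* For $Z\in\mathcal S\cap\mathcal O_\sigma$, let $S$ be the gradient of the envelope at $Z$, so that $S=S(\sigma)+O(\sigma)$. With $\Lambda=\operatorname{sym}(Z^\top(\Sigma Z-S))$, this is the local solution of (16) for $Y=y(\sigma,Z)$. Smooth dependence on $Y$ gives

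$$\|\Delta\|+\|S-S(\sigma)\|\le K\|y\|.$$

We also have $\Delta_{\mathcal Z}=\sigma(S-S(\sigma))_{\mathcal Z}$, $\partial_\sigma\Phi_\sigma(Z)=-\|S\|^2/2$ and $\vartheta'(\sigma)=-\|S(\sigma)\|^2/2$. Hence (5) holds on $\mathcal S\cap\mathcal O_\sigma$.

Fix $K_1$ as in Proposition 5(c). We claim that, for large $k$, the property

$$Z_k\in\mathcal O_{\sigma_k},\qquad w_k\le K_1/k^2\tag{19}$$

passes from $k$ to $k+1$. By (18), it implies $\|Z_k-Z(\sigma_k)\|\le K/k$. Then $\eta_k\|y_k\|\le K/k$ by (3). By (9) and smoothness of $Z(\cdot)$,

$$\|Z_{k+1}-Z(\sigma)\|\le K/k\qquad(\sigma_{k+1}\le\sigma\le\sigma_k).$$

Since $\alpha<1/2$, this distance is $o(\sigma^2)$. So $Z_{k+1}\in\mathcal O_\sigma$ throughout the interval, and Proposition 5(c) proves the claim.

Fix such a large $k$. Property (19) holds on a neighborhood of $Z(\sigma_k)$ in $\mathcal S$. By Proposition 5(b), the initial points mapped into this neighborhood contain a nonempty open set. From each of them $Z_k\to X^\circ$, and $X_i^{(k)}\to X^\circ$ by Lemma 4. ∎

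## VI. CONCLUSIONS

With a generic linear term, vanishing smoothing finds a strict local minimizer from almost every common feasible start. With generic sparse PCA data it need not, although every sufficiently accurate smoothed problem has a strict local minimizer next to the limit.

The results have three limitations. Theorem 7 concerns minimizers of the tilted problem, and its rate has instance-dependent constants. The analysis uses small stepsizes and a penalty of order $1/\sigma_k$, whereas the experiments in [1] use Barzilai–Borwein steps and a fixed penalty. Finally, we have not minimized the dimensions in Theorem 10, so the smallest number of components that admits such a trap remains open.
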